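\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\nn}{\mathbf n}
\newcommand{\Lr}{\mathcal L^2_{\rho_\X}}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{The Optimal Width of Two-Layer Neural Networks Trained by Online Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how wide a two-layer network must be for the last iterate of online stochastic gradient descent (SGD) to attain the kernel rate $T^{-2r/(2r+1)}$ after $T$ samples. Here $r\in(\frac12,1]$ is the regularity of the target relative to the neural tangent kernel (NTK). Cao, Guo and Shi proved this rate at width $T^{3+1/(2r+1)}$. For the same algorithm and under their assumptions, we show that width $T^{2r/(2r+1)}$ suffices. If $r<1$ and the activation is sufficiently smooth, as are tanh, sigmoid, softplus and GELU, then width $T^{1/(2r+1)}$ suffices. Neither threshold contains a logarithm of $T$, and matching worst-case lower bounds show that both are optimal up to constant factors. In the smooth case $M$ neurons reach excess risk $O(M^{-2r})$, whereas earlier guarantees for this model, including those for full-batch gradient descent, stop at $O(M^{-1})$. The proof linearizes the network at a reference parameter that nearly fits the target, instead of at the initialization.
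\end{abstract}

\section{Introduction}

A sufficiently wide neural network trained by a gradient method behaves like a kernel method for the neural tangent kernel \cite{JGH}, and so inherits the learning rates of that method. How much this says about networks of realistic size depends on the width that is required. We study this question for online SGD on a two-layer network. Each observation is used once, the step sizes do not depend on the horizon, and the output is the last iterate.

\paragraph{Statistical learning under the NTK regime.}
Online gradient methods for a fixed kernel are well understood \cite{YP,TY}. In particular, Tarr\`es and Yao \cite{TY} obtained the rate $T^{-2r/(2r+1)}$ for the last iterate with decaying regularization. This is the optimal rate when no capacity condition is imposed; see \cite{CDV}. For two-layer networks, Nitanda and Suzuki \cite{NS} proved optimal rates for averaged SGD at exponential width, and Xu and Zhu \cite{XZ} studied streaming SGD for multilayer networks. Our starting point is the theorem of Cao, Guo and Shi \cite{CGS}, which transfers the rate of \cite{TY} to the last iterate of a network of width $T^{3+1/(2r+1)}$.

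\paragraph{The role of the width.}
The smallest width we know of for this network and source condition is due to Nguyen and M\"ucke \cite{NM}; see also \cite{NM26}. It concerns full-batch gradient descent and equals the reciprocal of the excess risk, times logarithms and a power of the dimension. Deep networks have recently been treated at larger polynomial widths \cite{Zsmooth,Zrelu}. These analyses compare the network with its linearization at initialization. For general models, that comparison requires a scaling factor proportional to the training time \cite{BL}, which corresponds to a width quadratic in the training time. A different line of work bounds the distance to a reference parameter by exploiting approximate convexity \cite{CG,RK,LJY,TT}. We use this idea to localize the trajectory, and a spectral argument to pass to the last iterate.

\paragraph{Main contributions.}
All our results concern the algorithm of \cite{CGS}, without modification.
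\begin{enumerate}
\item \textbf{Sublinear width under the original assumptions.} The rate $T^{-2r/(2r+1)}$ holds at width $T^{2r/(2r+1)}$, with constants independent of the input dimension.
\item \textbf{Width proportional to the training time.} For smooth activations and $r<1$, it holds at width $T^{1/(2r+1)}$, which is the order of the sum of the step sizes. This is smaller than the width in \cite{CGS} by a factor $T^3$. No further assumption on the data distribution is needed.
\item \textbf{Matching lower bounds.} In every dimension, neither threshold can be lowered by more than a constant factor. The lower bounds hold for the nonlinear network itself.
\end{enumerate}

Section~\ref{sec:pre} describes the model and the algorithm. Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:app} collects three auxiliary inequalities.

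\section{Preliminary}\label{sec:pre}

Let $\rho$ be a Borel probability measure on $\X\times\R$, where $\X\subset\R^d$. Write $\rho_\X$ for its marginal and $g_\rho(x)=\E[y\mid x]$ for the regression function. The excess squared risk of a predictor $g$ is $\|g-g_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ are the norm and inner product of $\Lr$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms.

\subsection{Two-layer Neural Networks}

For an even width $M$ and parameters $\Theta=(a_j,b_j,c_j)_{j=1}^M\in\R^{M(d+2)}$, let
\[
g_\Theta(x)=\frac1{\sqrt M}\sum_{j=1}^M a_j\,\sigma(b_j^\top x+\gamma c_j).
\]
We use the symmetric initialization of \cite{NS,CGS,NM}. The vectors $b_j^{(0)}$, $j\le M/2$, are drawn independently from the uniform distribution $\mu_0$ on $\mathbb S^{d-1}$, and
\[
b^{(0)}_{j+M/2}=b^{(0)}_j,\qquad a^{(0)}_j=1,\qquad a^{(0)}_{j+M/2}=-1,\qquad c^{(0)}_j=c^{(0)}_{j+M/2}=0 .
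\]
Paired neurons cancel, so $g_{\Theta^{(0)}}=0$.

\subsection{Online Stochastic Gradient Descent}

Let $(x_t,y_t)_{t\ge1}$ be independent samples from $\rho$. Starting from $\Theta^{(1)}=\Theta^{(0)}$, the algorithm is
\begin{equation}\label{eq:sgd}
\Theta^{(t+1)}=\Theta^{(t)}-\eta_t\big(g_{\Theta^{(t)}}(x_t)-y_t\big)\nabla_\Theta g_{\Theta^{(t)}}(x_t)-\eta_t\lambda_t\big(\Theta^{(t)}-\Theta^{(0)}\big),
\end{equation}
with
\[
\eta_t=\eta(t+1)^{-\theta},\qquad \lambda_t=\eta^{-1}(t+1)^{-(1-\theta)},\qquad \tfrac12<\theta<1 .
\]
Note that $\eta_t\lambda_t=1/(t+1)$. We write $\E_{Z^T}$ for the expectation over the first $T$ samples, with the initialization fixed.

\subsection{Neural Tangent Kernel}

For $b\in\mathbb S^{d-1}$ put $\phi_b(x)=\big(\sigma(b^\top x),\,\sigma'(b^\top x)x,\,\gamma\sigma'(b^\top x)\big)\in\R^{d+2}$. The limiting and finite-width tangent kernels are
\[
k_\infty(x,x')=\E_{b\sim\mu_0}\langle\phi_b(x),\phi_b(x')\rangle,\qquad
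k_M(x,x')=\frac2M\sum_{j\le M/2}\big\langle\phi_{b_j^{(0)}}(x),\phi_{b_j^{(0)}}(x')\big\rangle .
\]
Define $\Phi_b:\R^{d+2}\to\Lr$ by $\Phi_b\zeta=\langle\phi_b(\cdot),\zeta\rangle$. The integral operators of the two kernels are then
\[
L_\infty=\E_b\,\Phi_b\Phi_b^*,\qquad L_M=\frac2M\sum_{j\le M/2}\Phi_{b_j^{(0)}}\Phi_{b_j^{(0)}}^* .
\]

\section{Main Results and Discussion}\label{sec:main}

The following assumptions are those of \cite{CGS}, except that $\rho_\X$ need not have full support.

\begin{assumption}\label{as:act}
$\sigma\in C^2(\R)$, $\|\sigma'\|_\infty\le C_\sigma$, $\|\sigma''\|_\infty\le C_\sigma$, and $|\sigma(z)|\le1+|z|$ for all $z$.
\end{assumption}

\begin{assumption}\label{as:bdd}
$\X$ is the closed unit ball of $\R^d$, $|y|\le1$ almost surely, and $\gamma\in[0,1]$.
\end{assumption}

These two assumptions give $|\phi_b(x)|^2\le\kappa^2:=4+2C_\sigma^2$.

\begin{assumption}[Source condition]\label{as:src}
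For some $\frac12<r\le1$, the function $g_\rho$ lies in the range of $L_\infty^r$, and $\|L_\infty^{-r}g_\rho\|_\rho\le C_\rho$.
\end{assumption}

The regularity that the schedule with exponent $\theta$ can exploit is
\[
r_\theta=\min\Big\{r,\frac{\theta}{2(1-\theta)}\Big\}\in\big(\tfrac12,1\big].
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:act}--\ref{as:src} hold and let $0<\eta\le1/(8\kappa^2)$. Choose $\omega$ in any one of the following ways.
\begin{enumerate}
\item[(a)] With no further assumption, $\omega=2r_\theta$.
\item[(b)] If $\sigma\in C^n(\R)$ for some $n\ge3$ and $\sigma',\dots,\sigma^{(n)}$ are bounded,
\[
\omega=\max\{1,\;2r_\theta-1+s_n\},\qquad s_n=\frac{d-1}{d+2n-3}.
\]
\item[(c)] If $\sigma''$ is Lipschitz, and $\Tr\big(L_\infty(L_\infty+\lambda I)^{-1}\big)\le C_s\lambda^{-s}$ for some $s\in(0,1]$ and all $\lambda>0$, then $\omega=1+s(2r_\theta-1)$.
\end{enumerate}
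Let $T\ge1$, $\delta\in(0,1)$ and
\[
M\ge T^{\omega(1-\theta)}\log\frac4\delta .
\]
Then, with probability at least $1-\delta$ over the initialization,
\[
\E_{Z^T}\big\|g_{\Theta^{(T+1)}}-g_\rho\big\|_\rho^2\le \widetilde C\big(T^{-2r(1-\theta)}+T^{-\theta}\big).
\]
In case (a), $\widetilde C$ depends only on $r,\theta,\eta,C_\sigma,C_\rho$. In case (b) it also depends on $d$, $n$ and the bounds on the derivatives. In case (c) it also depends on $s$, $C_s$ and the Lipschitz constant of $\sigma''$.
\end{theorem}

The step-size condition is weaker than that of \cite{CGS}, which includes $\eta<(1-\theta)/(4\kappa^2)$. The confidence level enters our width condition and not our error bound. Balancing the two terms gives the following rates.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{as:act}--\ref{as:src} hold, $0<\eta\le1/(8\kappa^2)$ and $\theta=\frac{2r}{2r+1}$. With probability at least $1-\delta$,
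\[
\E_{Z^T}\big\|g_{\Theta^{(T+1)}}-g_\rho\big\|_\rho^2\le2\widetilde C\,T^{-\frac{2r}{2r+1}}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $M\ge T^{\frac{2r}{2r+1}}\log\frac4\delta$;
\item[(b)] $M\ge T^{\frac1{2r+1}}\log\frac4\delta$, and $\sigma$ is as in Theorem \ref{thm:upper}(b) with $s_n\le2-2r$.
\end{enumerate}
\end{corollary}

For tanh, sigmoid, softplus, GELU and $\log\cosh$, all derivatives of positive order are bounded. Part (b) then applies for every $d$ and every $r<1$. For $r=1$, Theorem~\ref{thm:upper}(b) gives width $T^{1/3+\epsilon}$ for every $\epsilon>0$.

Our second theorem shows that both thresholds are sharp. If the width falls short by a factor $K$, the worst-case error grows by a power of $K$.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $\frac12<r\le1$. Let $\theta=\frac{2r}{2r+1}$, $\gamma=1$, $C_\sigma=4$ and $0<\eta\le1/(8\kappa^2)$. There are positive constants $c_*,C_\rho,K_0$, depending only on $d,r,\eta$, such that the following holds for every $K\ge K_0$ and all sufficiently large even $M$.
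\begin{enumerate}
\item[(a)] Let $T=\lceil(KM)^{\frac{2r+1}{2r}}\rceil$. There exist $\sigma$ and $\rho$ satisfying Assumptions \ref{as:act}--\ref{as:src} such that, with probability at least $3/4$ over the initialization,
\[
\E_{Z^T}\big\|g_{\Theta^{(T+1)}}-g_\rho\big\|_\rho^2\ge c_*K\,T^{-\frac{2r}{2r+1}} .
\]
\item[(b)] Let $T=\lceil(KM)^{2r+1}\rceil$ and $\sigma=\log\cosh$. There exists $\rho$ satisfying Assumptions \ref{as:bdd} and \ref{as:src} such that, with probability at least $3/4$ over the initialization,
\[
\E_{Z^T}\big\|g_{\Theta^{(T+1)}}-g_\rho\big\|_\rho^2\ge c_*K^{2r-1}\,T^{-\frac{2r}{2r+1}} .
\]
\end{enumerate}
In both cases $\rho_\X$ has full support and the labels are noiseless.
\end{theorem}

\begin{remark}\rm
Theorem~\ref{thm:lower} shows that each part of Corollary~\ref{cor:rate} becomes false if its threshold is replaced by one of smaller order in $T$. Optimality is meant in the worst case over the class on which $\widetilde C$ is uniform. The distribution depends on $M$ and $K$, and in part (a) the activation depends on $M$. A particular problem may need fewer neurons. For smooth activations with $r=1$ and $d\ge2$, an arbitrarily small power of $T$ separates our two bounds.
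\end{remark}

The table lists widths at which the rate $T^{-2r/(2r+1)}$ is guaranteed with $T$ samples.
\begin{center}
\begin{tabular}{lll}
\toprule
Reference & Algorithm & Width\\
\midrule
\cite{NS} & averaged SGD & exponential\\
\cite{CGS} & online SGD, last iterate & $T^{3+1/(2r+1)}$\\
\cite{Zsmooth} & multi-pass SGD, deep networks & $T^{(2r+5)/(2r+1)}\,\mathrm{polylog}\,T$\\
\cite{NM} & full-batch gradient descent & $T^{2r/(2r+1)}\,\mathrm{polylog}\,T$\\
Corollary \ref{cor:rate}(a) & online SGD, last iterate & $T^{2r/(2r+1)}$\\
Corollary \ref{cor:rate}(b) & the same, smooth $\sigma$, $r<1$ & $T^{1/(2r+1)}$\\
\bottomrule
\end{tabular}
\end{center}
We add three comments.
\begin{itemize}
\item Nguyen and M\"ucke \cite{NM} assume that $\sigma''$ is Lipschitz, as in Theorem~\ref{thm:upper}(c). To reach excess risk $\epsilon$ they require more than $\epsilon^{-1}$ neurons, whatever the capacity exponent $s$. Under the hypotheses of (c) we require $\epsilon^{-(1+s(2r-1))/(2r)}$, which is polynomially smaller when $s<1$. This is the exponent that Rudi and Rosasco \cite{RR} obtained for linear random feature regression. In Corollary~\ref{cor:rate}(b) we require only $\epsilon^{-1/(2r)}$.
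\item Our improvement is in the width. The error rate is that of \cite{CGS,TY}. The faster capacity-dependent rates in \cite{NS,NM,Zsmooth} concern other algorithms.
\item The lower bounds are not just an effect of sampling the kernel. When $d=1$, both examples in Theorem~\ref{thm:lower} have $k_M=k_\infty$ for every $M$, so the loss comes from the nonlinearity of the network.
\end{itemize}

\section{Proof of Main Results}\label{sec:proof}

Assumption~\ref{as:src} implies the same assumption with $r_\theta$ in place of $r$ and $\kappa^{2(r-r_\theta)}C_\rho$ in place of $C_\rho$. Also $T^{-2r_\theta(1-\theta)}=\max\{T^{-2r(1-\theta)},T^{-\theta}\}$. We therefore assume from now on that $r=r_\theta$, that is, $\theta\ge2r(1-\theta)$. Put
\[
\tau=T^{1-\theta},\qquad U=\tau^{1-r},\qquad \Lambda_t=\lambda_tU^2,\qquad \varepsilon=\frac{2r-1}4 .
\]
The goal of Theorem~\ref{thm:upper} is then an error of order $\tau^{-2r}$. Since $\eta\le1/32$, for $1\le t\le T+1$ we have
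\begin{equation}\label{eq:sched}
\frac1\tau\le\lambda_t\le\frac1\eta,\qquad \lambda_T\le\frac1{\eta\tau},\qquad
\eta_t\le\lambda_t^{2r}\le\lambda_t^2U^2,\qquad \sum_{i\le T}\lambda_i\le\frac2{\eta_T}.
\end{equation}

\subsection{Error Decomposition}\label{sec:dec}

Write $f_w=g_{\Theta^{(0)}+w}$ and $w_t=\Theta^{(t)}-\Theta^{(0)}$. Let $J_w:\R^{M(d+2)}\to\Lr$ be the Jacobian, $(J_we)(x)=\langle\nabla f_w(x),e\rangle$. Then $J_0J_0^*=L_M$ and $|\nabla f_0(x)|\le\kappa$.

\begin{lemma}\label{lem:taylor}
Let $v,e\in\R^{M(d+2)}$, $x\in\X$ and $H=5C_\sigma(1+|v|)M^{-1/2}$. Then
\[
|\nabla f_{v+e}(x)-\nabla f_v(x)|\le H|e|,\qquad |f_{v+e}(x)-f_v(x)-(J_ve)(x)|\le\tfrac12H|e|^2 .
\]
\end{lemma}

\begin{proof}
Let $a,z$ be the outer weight and preactivation of neuron $j$ at $v$, and let $a',z'$ be those at $v+e$. Let $e^j$ be the corresponding block of $e$. Then $|a|\le1+|v|$, $|a'-a|\le|e^j|$ and $|z'-z|\le\sqrt2|e^j|$. The $j$th block of the gradient changes by at most $M^{-1/2}$ times
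\[
|\sigma(z')-\sigma(z)|+\sqrt2\,\big|(a'-a)\sigma'(z')+a(\sigma'(z')-\sigma'(z))\big|\le5C_\sigma(1+|v|)|e^j| .
\]
Summing squares gives the first claim. Integrating along the segment gives the second.
\end{proof}

We linearize at a parameter that nearly fits $g_\rho$ and nearly satisfies a source condition. Linearizing at the solution, under a source condition on the derivative there, is classical in nonlinear inverse problems \cite{EKN,HNS}, and was applied to SGD in \cite{JZZ}. Here the point has to be constructed, which is done in Section~\ref{sec:approx}.

\begin{definition}
Let $B\ge1$. A pair $(v,u)\in\R^{M(d+2)}\times\Lr$, which may depend on the initialization but not on the samples, is a \emph{$B$-reference pair} if
\[
|v|\le B,\qquad\|u\|_\rho\le B\tau^{1-r},\qquad|v-J_0^*u|\le B\tau^{\frac12-r},\qquad\|f_v-g_\rho\|_\rho\le B\tau^{-r}.
\]
\end{definition}

In Sections \ref{sec:dec}--\ref{sec:lin}, except in Lemma~\ref{lem:crude}, we fix the initialization and a $B$-reference pair, and we assume
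\begin{equation}\label{eq:standing}
M\ge\max\{\tau/B,\;25B^2\}.
\end{equation}
Assumption~\ref{as:src} is not used there. Constants $C$ depend only on $B,r,\theta,\eta,C_\sigma$. Expectations are over the samples, and $\E_t$ is conditional on the first $t-1$ of them. Set
\begin{gather*}
J=J_v,\qquad\Sigma=J^*J,\qquad\tilde v=v-J^*u,\qquad e_t=w_t-v,\\
R_t=f_{w_t}-g_\rho,\qquad q_t=f_{w_t}-f_v-Je_t,\qquad G_t=(f_{w_t}(x_t)-y_t)\nabla f_{w_t}(x_t).
\end{gather*}
Lemma~\ref{lem:taylor} at the base point $0$ gives $|\nabla f_v(x)-\nabla f_0(x)|\le5C_\sigma BM^{-1/2}\le\kappa$. Together with \eqref{eq:standing} this yields
\begin{equation}\label{eq:vt}
|\nabla f_v(x)|\le2\kappa,\qquad\Tr\Sigma\le4\kappa^2,\qquad|\tilde v|\le C\tau^{\frac12-r}.
\end{equation}

Let $\nu$ be the first $t\le T+1$ with $|e_t|^2>M^\varepsilon\Lambda_t$, and let $\nu=\infty$ if there is none. Put $\Omega=\{\nu=\infty\}$ and $\iota_t=\one\{t<\nu\}$. The indicator $\iota_t$ is determined by the first $t-1$ samples. With $H$ as in Lemma~\ref{lem:taylor}, we have $HU\le CM^{-1/2}M^{1-r}=CM^{-2\varepsilon}$. Hence, for $t\le T+1$,
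\begin{equation}\label{eq:small}
H|e_t|\le CM^{-\varepsilon}\lambda_t^{1/2},\qquad H|e_t|^2\le CM^{-\varepsilon}\lambda_tU\qquad\text{on }\{t<\nu\}.
\end{equation}

Since $\E_tG_t=J_{w_t}^*R_t$, the recursion \eqref{eq:sgd} can be written, with $\xi_t=G_t-\E_tG_t$, as
\[
e_{t+1}=\big(I-\eta_t(\Sigma+\lambda_tI)\big)e_t-\frac v{t+1}
-\eta_t\big[J^*(f_v-g_\rho)+J^*q_t+(J_{w_t}-J)^*R_t+\xi_t\big].
\]
Define
\[
\Pi_t=\prod_{i=t+1}^T\big(I-\eta_i(\Sigma+\lambda_iI)\big),\qquad
P=\sum_{t=1}^T\eta_t\Pi_t,\qquad Q=\sum_{t=0}^T\frac{\Pi_t}{t+1},
\]
with $\Pi_T=I$. Iterating from $e_1=-v$ and using $R_{T+1}=f_v-g_\rho+Je_{T+1}+q_{T+1}$, we obtain
\begin{equation}\label{eq:dec}
R_{T+1}=\mathcal D+\mathcal B+\mathcal S+\mathcal A\qquad\text{on }\Omega .
\end{equation}
The four terms are:
\begin{itemize}
\item the \textbf{dynamical error} $\mathcal D=\iota_{T+1}q_{T+1}-\sum_{t\le T}\iota_t\eta_tJ\Pi_t\big[J^*q_t+(J_{w_t}-J)^*R_t\big]$;
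\item the \textbf{bias} $\mathcal B=-JQv$;
\item the \textbf{sample error} $\mathcal S=-\sum_{t\le T}\iota_t\eta_tJ\Pi_t\xi_t$;
\item the \textbf{approximation error} $\mathcal A=(I-JPJ^*)(f_v-g_\rho)$.
\end{itemize}
To estimate them we use the weights
\[
\beta_t=\eta_t\frac{t+1}{T+1}=\frac1{(T+1)\lambda_t}\le\eta_T,\qquad \pi_t=\frac1{\eta_T(T-t+1)}\qquad(1\le t\le T).
\]

\begin{lemma}\label{lem:spec}
We have $0\preceq\Pi_t\preceq\frac{t+1}{T+1}(I-\eta_T\Sigma)^{T-t}$ for $0\le t\le T$. Moreover,
\begin{gather*}
0\preceq Q\preceq I,\qquad I-Q=\Sigma P\preceq\tau\Sigma,\qquad\Sigma Q\preceq\lambda_TI,\\
\eta_t\|J\Pi_tJ^*\|\le\beta_t\pi_t,\qquad\eta_t\|J\Pi_t\|\le\beta_t\pi_t^{1/2},\qquad
\sum_{t\le T}\beta_t\lambda_t\pi_t\le\lambda_T\log(eT).
\end{gather*}
\end{lemma}

\begin{proof}
The matrices $\Pi_t,P,Q$ are polynomials in $\Sigma$. An eigenvalue $\mu$ of $\Sigma$ satisfies $\eta_i\mu\le\frac12$ by \eqref{eq:vt}. So $0\le1-\eta_i(\mu+\lambda_i)\le\frac i{i+1}(1-\eta_T\mu)$ for $i\le T$, which is the first claim. Summing $\Pi_t-\Pi_{t-1}=\eta_t(\Sigma+\lambda_tI)\Pi_t$ gives $I-Q=\Sigma P$, and $0\preceq P\preceq T\eta_TI\preceq\tau I$. Summing a geometric series gives $\Sigma Q\preceq((T+1)\eta_T)^{-1}I=\lambda_TI$. The two norm bounds follow from $z(1-z)^m\le1/(m+1)$ for $z\in[0,1]$. Finally, $\beta_t\lambda_t\pi_t=\lambda_T/(T-t+1)$.
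\end{proof}

\subsection{Estimation of the Dynamical Error}

After linearization at $v$, the nonlinear terms are polynomially smaller than the target accuracy.

\begin{proposition}\label{prop:dyn}
$\Prob(\Omega^c)\le CM^{-4}$ and $(\E\|\mathcal D\|_\rho^2)^{1/2}\le CM^{-\varepsilon/2}\tau^{-r}$.
\end{proposition}

The proof rests on the following moment bounds.

\begin{lemma}\label{lem:mom}
For every integer $p\ge1$ and $t\le T+1$, we have $\E\big[|e_t|^{2p}\one\{t\le\nu\}\big]\le C_p\Lambda_t^p$. Moreover,
\[
\sum_{t\le T}\beta_t\,\E\big[\iota_t\|R_t\|_\rho^2\big]\le C\lambda_TU^2 .
\]
\end{lemma}

\begin{proof}
Write $e_{t+1}=e_t-\eta_tV_t$ with $V_t=G_t+\lambda_tw_t$, and work on $\{t<\nu\}$ with $t\le T$. By \eqref{eq:sched} and \eqref{eq:vt}, $\|f_v-g_\rho\|_\rho\le B\lambda_tU$ and $|\tilde v|^2\le C\lambda_tU^2$. By Lemma~\ref{lem:taylor} and \eqref{eq:small}, both $Je_t$ and $J_{w_t}e_t$ are therefore within $C\lambda_tU$ of $R_t$ in $\Lr$. Since $w_t=e_t+J^*u+\tilde v$ and $\|u\|_\rho\le BU$,
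\begin{align*}
\langle\E_tV_t,e_t\rangle
&=\langle R_t,J_{w_t}e_t\rangle_\rho+\lambda_t\langle u,Je_t\rangle_\rho+\lambda_t\langle\tilde v,e_t\rangle+\lambda_t|e_t|^2\\
&\ge\tfrac12\|R_t\|_\rho^2+\tfrac12\lambda_t|e_t|^2-C\lambda_t^2U^2 .
\end{align*}
As $H|e_t|\le C$, Lemma~\ref{lem:taylor} also gives
\begin{equation}\label{eq:noise}
|\nabla f_{w_t}(x)|\le C,\qquad|f_{w_t}(x)|\le C(1+|e_t|),\qquad|V_t|\le C(1+|e_t|).
\end{equation}
For vectors $e,e'$, Taylor's formula gives
\[
|e-e'|^{2p}\le|e|^{2p}-2p|e|^{2p-2}\langle e,e'\rangle+C_p\big(|e'|^2|e|^{2p-2}+|e'|^{2p}\big).
\]
Take $e'=\eta_tV_t$ and use $\eta_t^2\le\eta_t\lambda_t^2U^2=\Lambda_t/(t+1)$. We find
\begin{equation}\label{eq:drift}
\begin{aligned}
\E_t|e_{t+1}|^{2p}\le{}&\Big(1-\frac p{t+1}+C_p\eta_t^2\Big)|e_t|^{2p}+\frac{C_p}{t+1}\big(\Lambda_t|e_t|^{2p-2}+\Lambda_t^p\big)\\
&-p\eta_t|e_t|^{2p-2}\|R_t\|_\rho^2 .
\end{aligned}
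\end{equation}

Let $m_t=\E[|e_t|^{2p}\one\{t\le\nu\}]$, so that $m_{t+1}=\E[\iota_t|e_{t+1}|^{2p}]$. Young's inequality bounds $C_p\Lambda_t|e_t|^{2p-2}$ by $\frac p8|e_t|^{2p}+C_p'\Lambda_t^p$. Since $\theta>\frac12$, there is a constant $t_0\ge p$ such that $C_p\eta_t^2\le\frac p{8(t+1)}$ for $t\ge t_0$. For such $t$,
\[
m_{t+1}\le\Big(1-\frac{3p}{4(t+1)}\Big)m_t+\frac{C_p''\Lambda_t^p}{t+1},
\qquad
\Lambda_{t+1}^p\ge\Big(1-\frac p{2(t+1)}\Big)\Lambda_t^p,
\]
where the second inequality uses $1-\theta<\frac12$. Thus, for any $A\ge4C_p''/p$, the bound $m_t\le A\Lambda_t^p$ passes from $t$ to $t+1$. For $t\le t_0$ it holds with a large constant $A$, because $m_1\le B^{2p}\le C_p\Lambda_1^p$ and \eqref{eq:drift} gives $m_{t+1}\le C_p(m_t+\Lambda_t^p)$. This proves the first claim.

Now take $p=1$, multiply \eqref{eq:drift} by $(t+1)\iota_t$, and use $(t+1)\eta_t^2m_t\le C\Lambda_t$. This gives
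\[
(t+1)m_{t+1}+(t+1)\eta_t\E[\iota_t\|R_t\|_\rho^2]\le tm_t+C\Lambda_t .
\]
Sum over $t\le T$ and divide by $T+1$. By \eqref{eq:sched}, $m_1+C\sum_t\Lambda_t\le CU^2/\eta_T=C(T+1)\lambda_TU^2$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dyn}]
By Markov's inequality and Lemma~\ref{lem:mom}, $\Prob(\nu=t)\le C_pM^{-p\varepsilon}$. Since $T\le(BM)^{1/(1-\theta)}$, a large fixed $p$ gives $\Prob(\Omega^c)\le CM^{-4}$.

We have $\|q_t\|_\rho\le H|e_t|^2$ and $\|J_{w_t}-J\|\le H|e_t|$. So \eqref{eq:small} and Lemma~\ref{lem:spec} give
\[
\|\mathcal D\|_\rho\le CM^{-\varepsilon}\Big(\lambda_TU\log(eT)+\sum_{t\le T}\beta_t(\lambda_t\pi_t)^{1/2}\iota_t\|R_t\|_\rho\Big).
\]
By the Cauchy--Schwarz inequality, the second moment of the last sum is at most
\[
\Big(\sum_t\beta_t\lambda_t\pi_t\Big)\Big(\sum_t\beta_t\E[\iota_t\|R_t\|_\rho^2]\Big)\le C\lambda_T^2U^2\log(eT).
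\]
It remains to note that $\lambda_TU\le C\tau^{-r}$ and $\log(eT)\le CM^{\varepsilon/2}$.
\end{proof}

On the rare event $\Omega^c$ the iterates may leave the kernel regime. The next lemma bounds them along every sample path. It uses the linearity of the network in its outer weights and needs no reference pair.

\begin{lemma}\label{lem:crude}
If $M\ge\tau$, then almost surely $\sup_{x\in\X}|g_{\Theta^{(T+1)}}(x)|^2\le CM^2$.
\end{lemma}

\begin{proof}
Let $\varrho_t=g_{\Theta^{(t)}}(x_t)-y_t$, $\beta_{i,t}=\eta_i\frac{i+1}{t+1}$ and $S_t=\sum_{i\le t}\beta_{i,t}$. For $t\le T$ we have $S_t\le\eta t^{1-\theta}\le M$. Write $a^{(t)}\in\R^M$ for the outer weights. We show by induction that
\begin{equation}\label{eq:energy}
|a^{(t+1)}|^2+\frac12\sum_{i\le t}\beta_{i,t}\varrho_i^2\le M+S_t\qquad(0\le t\le T).
\end{equation}
This is clear for $t=0$. Suppose it holds up to index $t-1$, where $t\le T+1$. Then $|a^{(i)}|^2\le2M$ for $i\le t$, so at these times the gradient of $g$ in the hidden parameters $(b,c)$ has norm at most $2C_\sigma$. The displacement of the hidden parameters at time $t$ is $W=-\sum_{i<t}\beta_{i,t-1}\varrho_i\nabla_{(b,c)}g_{\Theta^{(i)}}(x_i)$. By the Cauchy--Schwarz inequality, $|W|^2\le16C_\sigma^2S_{t-1}M$. Using $|\sigma(z)|\le1+|z|$, we get
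\begin{equation}\label{eq:grada}
\sup_x|\nabla_ag_{\Theta^{(t)}}(x)|^2\le8+4|W|^2/M\le8+64C_\sigma^2S_{t-1}.
\end{equation}
If $t\le T$, put $\tilde\eta=\eta_t(t+1)/t\le\sqrt2\,\eta t^{-\theta}$. Since $\kappa^2\ge4$ and $\kappa^4\ge32C_\sigma^2$,
\[
\tilde\eta\,|\nabla_ag_{\Theta^{(t)}}(x_t)|^2\le\sqrt2\,(8\eta+64C_\sigma^2\eta^2)\le\sqrt2\big(\tfrac14+\tfrac1{32}\big)<\tfrac12 .
\]
The update of the outer weights is
\[
a^{(t+1)}=\frac t{t+1}\big(a^{(t)}-\tilde\eta\varrho_t\nabla_ag_{\Theta^{(t)}}(x_t)\big)+\frac{a^{(0)}}{t+1}.
\]
Here $\langle a^{(t)},\nabla_ag_{\Theta^{(t)}}(x_t)\rangle=\varrho_t+y_t$ and $-2\varrho_t(\varrho_t+y_t)\le1-\varrho_t^2$. By convexity of $|\cdot|^2$,
\[
|a^{(t+1)}|^2-M\le\frac t{t+1}\big(|a^{(t)}|^2-M\big)+\eta_t\big(1-\tfrac12\varrho_t^2\big).
\]
This gives \eqref{eq:energy} at index $t$. Finally, combine $|g_\Theta|\le|a|\,|\nabla_ag_\Theta|$ with \eqref{eq:grada} at $t=T+1$.
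\end{proof}

\subsection{Estimation of the Bias and the Sample Error}\label{sec:lin}

\begin{proposition}\label{prop:lin}
$\|\mathcal B\|_\rho\le C\tau^{-r}$, $\E\mathcal S=0$, and $\E\|\mathcal S\|_\rho^2\le C\eta_T\le C\tau^{-2r}$.
\end{proposition}

\begin{proof}
Since $v=J^*u+\tilde v$, Lemma~\ref{lem:spec} and \eqref{eq:vt} give $\|JQv\|_\rho\le\lambda_T\|u\|_\rho+\lambda_T^{1/2}|\tilde v|\le C\tau^{-r}$.

The summands of $\mathcal S$ are bounded martingale differences. Hence $\E\mathcal S=0$ and $\E\|\mathcal S\|_\rho^2\le\sum_t\eta_t^2\E[\iota_t\|J\Pi_tG_t\|_\rho^2]$. On $\{t<\nu\}$, \eqref{eq:small} gives $|\nabla f_{w_t}(x_t)-\nabla f_v(x_t)|^2\le C\lambda_t$. The second moment matrix of $\nabla f_v(x_t)$ is $\Sigma$. So, by \eqref{eq:noise} and Lemmas \ref{lem:spec} and \ref{lem:mom},
\[
\E\|\mathcal S\|_\rho^2\le C\sum_{t\le T}(1+\Lambda_t)\beta_t^2\Big(\Tr\big[\Sigma^2(I-\eta_T\Sigma)^{T-t}\big]+\lambda_t\Big).
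\]
Since $\beta_t\le\eta_T$ and $\beta_t\lambda_t=\eta_T\lambda_T$, we have $(1+\Lambda_t)\beta_t^2\le\eta_T^2(1+\lambda_TU^2)\le C\eta_T^2$. The traces sum to at most $\Tr\Sigma/\eta_T$, and $\sum_t\lambda_t\le2/\eta_T$.
\end{proof}

These estimates control the error from both sides. The lower estimate will be used for Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:two}
We have $\E[\one_\Omega\|R_{T+1}\|_\rho^2]\le C\tau^{-2r}$ and
\[
\big(\E\|R_{T+1}\|_\rho^2\big)^{1/2}\ge\|JQv\|_\rho-\|f_v-g_\rho\|_\rho-CM^{-\varepsilon/2}\tau^{-r}.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:spec} gives $0\preceq JPJ^*\preceq I$, so $\|\mathcal A\|_\rho\le\|f_v-g_\rho\|_\rho$. The upper bound follows from \eqref{eq:dec} and Propositions \ref{prop:dyn} and \ref{prop:lin}. The left side of the lower bound is at least the norm of
\[
\E[\one_\Omega R_{T+1}]=\mathcal B+\Prob(\Omega)\mathcal A+\E[\one_\Omega\mathcal D]-\E[\one_{\Omega^c}(\mathcal B+\mathcal S)].
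\]
By the Cauchy--Schwarz inequality, the last term has norm at most $CM^{-2}\tau^{-r}$.
\end{proof}

\subsection{Estimation of the Approximation Error}\label{sec:approx}

\begin{proposition}\label{prop:ref}
In each case of Theorem \ref{thm:upper}, a $B$-reference pair exists with probability at least $1-\delta$. The constant $B$ depends only on the quantities listed there for $\widetilde C$.
\end{proposition}

Lemma~\ref{lem:taylor} bounds $f_v-J_0v$ by $O(M^{-1/2})$, which is enough for case (a). In the other cases we use the fact that the quadratic terms cancel on the range of $J_0^*$. Bai and Lee \cite{BaiLee} also used symmetric pairs to remove Taylor terms, with the different aim of making higher-order terms dominate.

\begin{lemma}\label{lem:cubic}
Let $\sigma''$ be Lipschitz and let $v=J_0^*u$ have neuron blocks $v^1,\dots,v^M$. Then $\max_j|v^j|\le\kappa\|u\|_\rho M^{-1/2}$, and
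\[
\sup_{x\in\X}|f_v(x)-(J_0v)(x)|\le CM^{-1/2}|v|^2\max_j|v^j|,
\]
where $C$ depends only on $C_\sigma$ and the Lipschitz constant of $\sigma''$.
\end{lemma}

\begin{proof}
For $j\le M/2$ we have $v^j=M^{-1/2}\Phi_{b_j^{(0)}}^*u$. If $v^j=(\bar a,\bar b,\bar c)$, then $v^{j+M/2}=(\bar a,-\bar b,-\bar c)$. This gives the first claim. Put $z=b_j^{(0)\top}x$ and $\bar z=\bar b^\top x+\gamma\bar c$. The contribution of the pair to $\sqrt M(f_v-J_0v)(x)$ is
\[
\big[\sigma(z+\bar z)-\sigma(z-\bar z)-2\bar z\sigma'(z)\big]+\bar a\big[\sigma(z+\bar z)+\sigma(z-\bar z)-2\sigma(z)\big].
\]
Its absolute value is at most $C|v^j|^3$. Summing over the pairs finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ref}]
Put $\ell=\log(4/\delta)$, $\lambda=1/\tau$, $L_\lambda=L_\infty+\lambda I$ and $u_\infty=L_\lambda^{-1}g_\rho$. The width condition reads $\ell/M\le\tau^{-\omega}$, and $\omega\ge1$ in all cases. By Assumption~\ref{as:src},
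\[
\|u_\infty\|_\rho\le C_\rho\tau^{1-r},\qquad\E_b|\Phi_b^*u_\infty|^2=\|L_\infty^{1/2}u_\infty\|_\rho^2\le C .
\]

\emph{Case (a).} Take $u=u_\infty$ and $v=J_0^*u$. The random function $\Phi_b\Phi_b^*u$ has norm at most $C\tau^{1-r}$ and second moment at most $C$. By Lemma~\ref{lem:vec}, with probability at least $1-\delta$,
\[
\|(L_M-L_\infty)u\|_\rho\le C\big(\tau^{1-r}\ell/M+\sqrt{\ell/M}\big)\le C\tau^{-r}.
\]
Then $|v|^2=\langle u,L_Mu\rangle_\rho\le C+C\tau^{1-2r}\le C$. Since $J_0v=L_Mu$ and $g_\rho=L_\infty u+\lambda u$, Lemma~\ref{lem:taylor} gives
\[
\|f_v-g_\rho\|_\rho\le CM^{-1/2}+\|(L_M-L_\infty)u\|_\rho+\lambda\|u\|_\rho\le C\tau^{-r}.
\]

\emph{Cases (b) and (c).} The concentration step follows the random feature analysis of \cite{RR}. Let $F\ge1$ be an upper bound for $\sup_b\|L_\lambda^{-1/2}\Phi_b\|_{\rm HS}^2$. We can take $F=C\tau^{s_n}$ in case (b), by Lemma~\ref{lem:lev}, and $F=\kappa^2\tau$ in case (c). In both cases $\tau^\omega/F$ grows like a positive power of $\tau$. So there is a constant $\tau_0$ such that $M/(20F)\ge\ell+\log(4F)$ when $\tau\ge\tau_0$. If $\tau<\tau_0$, then $(0,0)$ is a $\tau_0$-reference pair, because $\|g_\rho\|_\rho\le1$. Otherwise Lemma~\ref{lem:op} shows that, with probability at least $1-\delta/2$,
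\begin{equation}\label{eq:loewner}
L_M+\lambda I\succeq\tfrac12L_\lambda .
\end{equation}

Let $X=L_\lambda^{-1/2}\Phi_b\Phi_b^*u_\infty$. Then $\|X\|_\rho\le C\tau^{3/2-r}$, and we claim that
\begin{equation}\label{eq:var}
\E_b\|X\|_\rho^2\le C\tau^{\omega+1-2r}.
\end{equation}
In case (b) this follows from $\E_b\|X\|_\rho^2\le F\,\E_b|\Phi_b^*u_\infty|^2\le C\tau^{s_n}$. In case (c), put $\mu=\tau^{s-1}$ and write $u_\infty=u'+u''$, where $u'$ is the component in the eigenspaces of $L_\infty$ with eigenvalue at least $\mu$. Then $\|u'\|_\rho\le C_\rho\mu^{r-1}$ and $\|L_\infty^{1/2}u''\|_\rho\le C_\rho\mu^{r-1/2}$. Therefore
\[
\E_b\|X\|_\rho^2\le2\kappa^2\|u'\|_\rho^2\Tr(L_\infty L_\lambda^{-1})+2F\|L_\infty^{1/2}u''\|_\rho^2\le C\tau^{2-2r+s(2r-1)},
\]
which is \eqref{eq:var}. By Lemma~\ref{lem:vec}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:conc}
\|L_\lambda^{-1/2}(L_M-L_\infty)u_\infty\|_\rho\le C\tau^{\frac12-r}.
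\end{equation}

Take $u=(L_M+\lambda I)^{-1}g_\rho$ and $v=J_0^*u$. We have $u-u_\infty=(L_M+\lambda I)^{-1}(L_\infty-L_M)u_\infty$, so \eqref{eq:loewner} and \eqref{eq:conc} give $\|u\|_\rho\le C\tau^{1-r}$. By \eqref{eq:loewner} again,
\[
|v|^2\le\langle g_\rho,(L_M+\lambda I)^{-1}g_\rho\rangle_\rho\le2\langle g_\rho,L_\lambda^{-1}g_\rho\rangle_\rho\le C .
\]
Finally $J_0v-g_\rho=-\lambda u$. Lemma~\ref{lem:cubic} and $M\ge\tau$ give $\|f_v-g_\rho\|_\rho\le(C/M+\lambda)\|u\|_\rho\le C\tau^{-r}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:rate}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The width condition implies $M\ge\tau$. Fix an initialization for which Proposition~\ref{prop:ref} provides a $B$-reference pair. If $M<25B^2$, then $M$ and $\tau$ are bounded by a constant, and Lemma~\ref{lem:crude} gives the result. Otherwise \eqref{eq:standing} holds. Use Proposition~\ref{prop:two} on $\Omega$, and Lemma~\ref{lem:crude} with Proposition~\ref{prop:dyn} on $\Omega^c$. This gives
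\[
\E_{Z^T}\|R_{T+1}\|_\rho^2\le C\tau^{-2r}+CM^2M^{-4}\le C\tau^{-2r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Here $r_\theta=r$ and $1-\theta=1/(2r+1)$. Apply Theorem~\ref{thm:upper} with $\omega=2r$ in case (a) and $\omega=1$ in case (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $h=M^{-1/2}$ and $A=1/(2\kappa^2)$. Fix a unit vector $\ee\in\R^d$, and write $\zeta_j=b_j^{(0)\top}\ee$ and $a_j^0=a_j^{(0)}\in\{\pm1\}$. In this subsection, constants $C$ and those implied by $O(\cdot)$ depend only on $d,r,\eta$. The symbol $o(1)$ refers to $M\to\infty$ with all other parameters, including $K\ge1$, fixed.

\paragraph{Reduction to finitely many inputs.}
We will choose a measure $\rho^0_\X=\sum_ip_i\delta_{x^i}$ and a linear combination $g$ of the functions $k_\infty(x^i,\cdot)$ with $|g|\le1$ on $\X$. The labels are $y=g(x)$. Let $\rho_\X$ be the mixture of $\rho_\X^0$, with weight $1-\frac1{2T}$, and the uniform distribution on $\X$.

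With probability at least $\frac12$, all $T$ inputs come from the first component. Also $\|\cdot\|_\rho^2\ge\frac12\|\cdot\|_{\rho^0}^2$. So, for every initialization, the expected error under $\rho$ is at least a quarter of that under $\rho^0$.

To check the source condition under $\rho$, write $k_\infty(x^i,\cdot)=L_\infty u_i$ with $u_i=\one_{\{x^i\}}/\rho_\X(\{x^i\})$. H\"older's inequality gives
\begin{equation}\label{eq:srcatom}
\|L_\infty^{-r}k_\infty(x^i,\cdot)\|_\rho\le\|u_i\|_\rho^{2r-1}\|L_\infty^{1/2}u_i\|_\rho^{2-2r}\le(2/p_i)^{r-\frac12}\,k_\infty(x^i,x^i)^{1-r}.
\end{equation}
Apart from \eqref{eq:srcatom}, all norms, Jacobians and samples below refer to $\rho^0$.

\begin{proof}[Proof of part (a)]
Here $KM\le\tau^{2r}\le2KM$. Take
\[
\sigma(z)=\tanh(z/h)\,\log\cosh z .
\]
This function is odd, with $\sigma(0)=\sigma'(0)=0$ and $|\sigma(z)|\le|z|$. Differentiate and use $\log\cosh z\le\min\{|z|,z^2/2\}$, $|\tanh z|\le\min\{1,|z|\}$ and $\cosh z\ge\max\{1,|z|\}$. This gives $\tanh^2z\le\sigma'(z)\le2$ and $|\sigma''|\le4$, so Assumption~\ref{as:act} holds. Also $\sigma(hz)\ge h^2z^3/8$ for $0\le z\le1$.

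Let $\rho_\X^0=\frac12(\delta_\ee+\delta_0)$ and $g=Ak_\infty(\ee,\cdot)$. Then $|g|\le\frac12$ and $g(0)=0$, and the source norm is bounded by \eqref{eq:srcatom}. Take $u=2A\one_{\{\ee\}}$ and $v=J_0^*u=A\nabla f_0(\ee)$, so that $J_0v=Ak_M(\ee,\cdot)$. By Chebyshev's inequality and Lemma~\ref{lem:taylor}, with probability at least $7/8$,
\[
\|f_v-g\|_{\rho^0}\le Ch\le C\sqrt K\tau^{-r}.
\]
On this event $(v,u)$ is a $B$-reference pair with $B$ independent of $M$, and \eqref{eq:standing} holds for large $M$.

Since $\sigma$ is odd and the neurons are paired,
\[
f_v(0)=h\sum_j\big(a_j^0+Ah\sigma(\zeta_j)\big)\,\sigma\big(Aha_j^0\sigma'(\zeta_j)\big)
=h\sum_j\sigma\big(Ah\sigma'(\zeta_j)\big)\ge\frac{A^3h}{8M}\sum_j\tanh^6\zeta_j .
\]
By the law of large numbers, $f_v(0)\ge\alpha h$ with probability tending to one, for some $\alpha=\alpha(d)>0$.

As $\nabla f_0(0)=0$, Lemma~\ref{lem:taylor} gives $|\nabla f_w(0)|\le20h|w|$. On $\Omega$ we have $|e_{T+1}|^2\le M^\varepsilon\Lambda_{T+1}\le C\tau^{-2\varepsilon}=o(1)$, because $M\le\tau^2$. Hence $f_{w_{T+1}}(0)\ge\alpha h/2$ on $\Omega$ for large $M$. By Proposition~\ref{prop:dyn}, $\Prob(\Omega)\to1$. The expected error under $\rho^0$ is therefore at least $\alpha^2h^2/16\ge\alpha^2K\tau^{-2r}/16$.
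\end{proof}

The example for part (b) has three inputs. Fitting the first creates a tangent direction that was absent at initialization. SGD then uses this direction to fit the second input, and in doing so changes the prediction at the third. The third input is too rare for this change to be corrected in time.

\begin{proof}[Proof of part (b)]
Here $KM\le\tau\le2KM$ and $\sigma'=\tanh$. The constants $D\ge1$ and $\alpha_0\in(0,\frac14]$ will be chosen in terms of $d,r,\eta$, and the constants $C$ do not depend on them. Take
\begin{gather*}
x^1=\ee,\quad x^2=h\ee,\quad x^3=0,\qquad p_1=\tfrac12,\quad p_2=\tfrac12-p_3,\quad p_3=\alpha_0/K,\\
g=Ak_\infty(x^1,\cdot)+Dh^{2r-2}k_\infty(x^2,\cdot).
\end{gather*}
Put $\Delta=Dh^{2r-1}$, so that $Dh\le\Delta=o(1)$. Since $k_\infty(x^2,x^2)\le3h^2$, we have $|g|\le\frac12+C\Delta\le1$ for large $M$. By \eqref{eq:srcatom}, the source norm is at most $CD$.

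\emph{Step 1: the tangent vectors.}
Let $h_1=1$ and $h_2=h_3=h$. Define $\varphi_i(w)=\nabla f_w(x^i)/h_i$ and $\chi_i=\varphi_i(0)$. Then $\chi_3=0$, and the $j$th block of $\chi_1$ is
\[
h\big(\sigma(\zeta_j),\ a_j^0\tanh(\zeta_j)\ee,\ a_j^0\tanh\zeta_j\big).
\]
Let $\psi_2$ and $\psi_3$ be the vectors with blocks $h(0,0,a_j^0\zeta_j)$ and $Ah(0,0,\tanh\zeta_j)$, respectively. Each block of $\chi_2-\psi_2$ is $O(h^2)$, so $|\chi_2-\psi_2|=O(h)$.

At $w=A\chi_1$, neuron $j$ has outer weight $a_j^0+O(h)$. Its preactivation is $Aha_j^0\tanh\zeta_j$ at $x^3$, and $h\zeta_j+Aha_j^0\tanh\zeta_j+O(h^2)$ at $x^2$. Hence the blocks of $\varphi_3(A\chi_1)-\psi_3$ and of $\varphi_2(A\chi_1)-\psi_2-\psi_3$ are $O(h^2)$. By Lemma~\ref{lem:taylor}, whenever $|w-A\chi_1|=o(1)$,
\begin{equation}\label{eq:tang}
\varphi_1(w)=\chi_1+O(h),\qquad\varphi_2(w)=\psi_2+\psi_3+o(1),\qquad\varphi_3(w)=\psi_3+o(1).
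\end{equation}

The Gram matrix of $\chi_1,\psi_2,\psi_3$ converges in probability, and its limit is positive definite. Indeed, $\psi_3$ is orthogonal to $\chi_1$ and $\psi_2$ by the pairing. The norms of $\psi_2$, of $\psi_3$ and of the $b$-component of $\chi_1$ have positive limits, while $\psi_2$ has no $b$-component. So there is $\alpha_1=\alpha_1(d)>0$ with the following property. With probability tending to one, for all $w$ as in \eqref{eq:tang}, the Gram matrix of $\varphi_1(w),\varphi_2(w),\varphi_3(w)$ has its eigenvalues in $[\alpha_1^2,C]$.

\emph{Step 2: a reference pair.}
Let $v_0=A\chi_1+\Delta\chi_2$. This vector lies in the range of $J_0^*$ and its blocks are $O(h)$. Lemma~\ref{lem:cubic} gives $|f_{v_0}-J_0v_0|\le Ch^2$ on $\X$. Each $\langle\chi_i,v_0\rangle$ is an average of $M/2$ independent, uniformly bounded variables with mean $g(x^i)/h_i$. By Chebyshev's inequality, with probability at least $7/8$,
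\[
|f_{v_0}(x^i)-g(x^i)|/h_i\le Ch\qquad(i=1,2,3).
\]
Fix an initialization in this event and in the event of Step 1. There is a vector $v'$ with $|v'|\le Ch$ and $\langle\varphi_i(v_0),v'\rangle=(g-f_{v_0})(x^i)/h_i$ for all $i$. Put $v=v_0+v'$ and $u=2A\one_{\{x^1\}}$. Then $J_0^*u=A\chi_1$, and by Lemma~\ref{lem:taylor},
\[
\|f_v-g\|_{\rho^0}\le Ch^3=o(\tau^{-r}),\qquad|v-J_0^*u|\le C\Delta\le CD(K/\tau)^{r-\frac12}.
\]
Thus $(v,u)$ is a $B$-reference pair for some $B\ge2K$ independent of $M$, and \eqref{eq:standing} holds for large $M$.

\emph{Step 3: the bias is large.}
Write $\varphi_i=\varphi_i(v)$. Then $\Sigma=\sum_ip_ih_i^2\varphi_i\varphi_i^\top$ and
\[
\tilde v=v-A\varphi_1=\Delta\chi_2+O(h),\qquad\chi_2=\varphi_2-\varphi_3+o(1).
\]
Let $\nn$ be a unit vector in the span of the $\varphi_i$ that is orthogonal to $\varphi_1$ and $\varphi_2$. Then $|\langle\nn,\varphi_3\rangle|\ge\alpha_1$. Since $\Delta\ge Dh$, we can fix $D$ so that, for large $M$,
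\[
|\langle\tilde v,\nn\rangle|\ge\alpha_1\Delta/2,\qquad|\tilde v|\le C\Delta .
\]
By Lemma~\ref{lem:spec},
\[
|(I-Q)\nn|^2\le\langle\nn,(I-Q)\nn\rangle\le\tau\langle\nn,\Sigma\nn\rangle\le C\tau p_3h^2\le C\alpha_0 .
\]
We can therefore fix $\alpha_0$ so small that $|\langle Q\tilde v,\nn\rangle|\ge\alpha_1\Delta/4$. Every weight $p_ih_i^2$ is at least $p_3h^2\ge\alpha_0/\tau$. Consequently
\[
\|JQ\tilde v\|_{\rho^0}^2\ge\frac{\alpha_0}\tau\sum_i\langle\varphi_i,Q\tilde v\rangle^2
\ge\frac{\alpha_0\alpha_1^2}\tau\langle Q\tilde v,\nn\rangle^2
\ge\alpha_2^2K^{2r-1}\tau^{-2r},
\]
where $\alpha_2=\sqrt{\alpha_0}\,\alpha_1^2/4$ and we used $\Delta\ge(K/\tau)^{r-1/2}$. On the other hand, $\|JQJ^*u\|_{\rho^0}\le\lambda_T\le\eta^{-1}\tau^{-r}$. Proposition~\ref{prop:two} now gives
\[
\big(\E\|R_{T+1}\|_{\rho^0}^2\big)^{1/2}\ge\big(\alpha_2K^{r-\frac12}-\eta^{-1}-o(1)\big)\tau^{-r}.
\]
For $K\ge K_0$ and large $M$, the right side is at least $\frac12\alpha_2K^{r-1/2}\tau^{-r}$.
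\end{proof}

\section{Appendix}\label{sec:app}

The first lemma is the Bernstein inequality in Hilbert spaces, in the form of \cite[Lemma 2]{SZ}.

\begin{lemma}\label{lem:vec}
Let $X_1,\dots,X_m$ be independent copies of a random element $X$ of a separable Hilbert space, with $\|X\|\le A$ and $\E\|X\|^2\le V$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Big\|\frac1m\sum_jX_j-\E X\Big\|\le\frac{2A\log(2/\delta)}m+\sqrt{\frac{2V\log(2/\delta)}m}.
\]
\end{lemma}

In the next two lemmas, $0<\lambda\le1$ and $L_\lambda=L_\infty+\lambda I$. Bounds like the first are standard for random features \cite{RR}.

\begin{lemma}\label{lem:op}
Let $F\ge1$ and $\sup_b\|L_\lambda^{-1/2}\Phi_b\|_{\rm HS}^2\le F$. Then $L_M+\lambda I\succeq\frac12L_\lambda$ with probability at least $1-8F\exp(-M/(20F))$.
\end{lemma}

\begin{proof}
We use the following inequality \cite[Theorem 7.7.1]{Tropp}. Let $X_j$ be independent centered symmetric matrices with $\|X_j\|\le A$ and $\sum_j\E X_j^2\preceq V$. Then, for $z\ge\|V\|^{1/2}+A/3$,
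\[
\Prob\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge z\Big)\le\frac{4\Tr V}{\|V\|}\exp\Big(-\frac{z^2/2}{\|V\|+Az/3}\Big).
\]
Let $m=M/2$. We may assume $m\ge10F$, since otherwise the claim is empty. Let $Y_j$ be the compression of $L_\lambda^{-1/2}\Phi_{b_j^{(0)}}\Phi_{b_j^{(0)}}^*L_\lambda^{-1/2}$ to a fixed finite-dimensional subspace. Then $Y_j\succeq0$, $\Tr Y_j\le F$ and $\E Y_j\preceq I$.

Take $X_j=(\E Y_j-Y_j)/m$, $A=F/m$ and $V=(F/m)V_0$, where $V_0$ is $\E Y_1$ with its largest eigenvalue raised to $1$. Then $\Tr V/\|V\|\le2F$. For $z=\frac12$ the probability above is at most $8F\exp(-m/(10F))$. Letting the subspace increase to $\Lr$ gives the same bound for the event $L_\lambda^{-1/2}(L_\infty-L_M)L_\lambda^{-1/2}\not\preceq\frac12I$.
\end{proof}

The last lemma is an interpolation inequality of Gagliardo--Nirenberg type. It is applied in the weight variable $b$, which is why no condition on $\rho_\X$ is needed.

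\begin{lemma}\label{lem:lev}
If $\sigma$ is as in Theorem \ref{thm:upper}(b), then $\sup_b\|L_\lambda^{-1/2}\Phi_b\|_{\rm HS}^2\le C\lambda^{-s_n}$. The constant depends only on $d$, $n$ and the bounds on the derivatives of $\sigma$.
\end{lemma}

\begin{proof}
For $f\in\Lr$ let $\Psi(b)=\Phi_b^*f=\int f(x)\phi_b(x)\,d\rho_\X(x)$. Then $\int|\Psi|^2d\mu_0=\langle f,L_\infty f\rangle_\rho$. Since $\Phi_b$ has rank at most $d+2$, it suffices to prove
\[
|\Psi(b)|^2\le C\lambda^{-s_n}\langle f,L_\lambda f\rangle_\rho .
\]
For $d=1$ this holds with $C=2$.

For $d\ge2$, rotate $b$ to the pole and use the chart $z\mapsto(z,\sqrt{1-|z|^2})$ on $\{z\in\R^{d-1}:|z|\le\frac12\}$. In this chart, the derivatives of $\Psi$ of order at most $n-1$ are bounded by $C\|f\|_\rho$. Let $\Gamma$ be the Taylor polynomial of $\Psi$ of degree $n-2$ at $0$. For $0<t\le\frac12$ we have $|\Psi-\Gamma|\le Ct^{n-1}\|f\|_\rho$ on $\{|z|\le t\}$. By scaling and the equivalence of norms on polynomials of bounded degree,
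\[
|\Psi(b)|^2=|\Gamma(0)|^2\le Ct^{1-d}\int_{|z|\le t}|\Gamma|^2dz
\le Ct^{1-d}\big(\langle f,L_\infty f\rangle_\rho+t^{d+2n-3}\|f\|_\rho^2\big).
\]
Take $t=\frac12\lambda^{1/(d+2n-3)}$.
\end{proof}

\end{document}
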